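# A One-Potential Proof of Convergence for Decentralized Gradient Descent with State-Dependent Compression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Liu, Zhu and Bentley state that their compressed decentralized gradient method, DC-DGD, brings the squared gradient at the network average to level $O(\alpha^2)$ at rate $O(1/T)$, where $\alpha$ is the step-size. We give a short proof for smooth, lower-bounded, possibly nonconvex local objectives, under their condition on the unbiased compressor and over their whole step-size range. The proof adds a correction to the usual Lyapunov function, small enough that one descent inequality still absorbs all the compression noise. No consensus recursion or estimate of accumulated noise is needed. With the squared gradient normalized by the number of nodes, we obtain their inequality for an explicit choice of its unspecified constant, and we reduce its leading coefficient to $2/\alpha$.**

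## I. Introduction

Consider $n\ge2$ nodes of a connected network that jointly solve

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\sum_{i=1}^n f_i(x),$$

where only node $i$ knows $f_i$. In decentralized gradient descent (DGD) [3], every node averages its copy of $x$ with those of its neighbors and takes a local gradient step. The DC-DGD algorithm of Zhang, Liu, Zhu and Bentley [1] saves communication by transmitting only a compressed increment of each copy.

The main result of [1], its Theorem 3, says that this compression preserves the convergence behavior of DGD. The argument is sketched in another version of that paper [2], and it follows the compression noise through three estimates. The first sums the squared gradients of a Lyapunov function. The second expands the iterates in powers of the consensus matrix to bound their disagreement. The third is a descent estimate for the network average, into which the other two are substituted.

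Must the noise be handled three times? We show that once is enough. The contributions are the following.

- We prove the theorem from one stochastic inequality. If a correction $R$ is added to the Lyapunov function without exceeding the curvature that the compressor tolerates, the sum decreases in expectation by at least the inner product of $\nabla R$ with the Lyapunov gradient. For our $R$, this inner product is bounded by completing two squares.
- The resulting bound has explicit constants and stays finite at the largest allowed step-size. The proof also avoids an intermediate inequality of [1], [2] that can fail when the local objectives differ.

Section II discusses earlier analyses. Section III states and proves the main result. Section IV refines the constants, Section V gives two examples concerning the statement in [1], and Section VI concludes.

## II. Related Works

### A. Analyses of DGD

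Yuan, Ling and Yin [4] view DGD as gradient descent on a penalized Lyapunov function. For convex objectives, they bound the local gradients through the monotonicity of that function. Our constant $D$ and the idea of Lemma 2 come from their Theorem 1. Zeng and Yin [5] develop this viewpoint for nonconvex objectives.

A second line of work pairs a descent estimate for the average with a recursion for the disagreement; see Koloskova et al. [6]. Larsson and Michelusi [7] give a simple analysis by contractions, which requires strong convexity.

### B. Analyses with State-Dependent Noise

Descent in expectation under noise proportional to the gradient is familiar from the strong growth condition [8]. Tang et al. [9] compressed differences of iterates in their DCD-PSGD algorithm. Combining several error terms into one potential is also common practice; see, for example, [10].

The closest analysis is that of [1], [2], and we know of no shorter proof of their theorem. We use their description of DC-DGD as a noisy gradient method. Our argument differs in three respects: 1) the weights in the potential are chosen so that the noise is absorbed before any other estimate is made; 2) the iteration is never unrolled; 3) the squared Lyapunov gradients are never summed. No result from the cited works is assumed below.

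## III. Convergence of DC-DGD

### A. Algorithm

Let $\mathbf W$ be a symmetric doubly stochastic consensus matrix with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$. Put

$$\gamma=1-\lambda_2,\qquad a=1-\lambda_n,\qquad \beta=\max\{|\lambda_2|,|\lambda_n|\},$$

so that $1-\beta\le\gamma\le a<2$. The compressor uses fresh randomness in each iteration and satisfies $\mathbb E\,C(z)=z$ and $\mathbb E\|C(z)-z\|^2\le\eta^2\|z\|^2$.

**Algorithm (DC-DGD [1]).** Starting from $x_{i,0}=y_{i,0}=0$, node $i$ computes

$$d_{i,t+1}=y_{i,t}-\alpha\nabla f_i(x_{i,t})-x_{i,t},$$

broadcasts $C(d_{i,t+1})$, and sets

$$x_{i,t+1}=x_{i,t}+C(d_{i,t+1}),\qquad y_{i,t+1}=y_{i,t}+\sum_j[\mathbf W]_{ij}C(d_{j,t+1}).$$

For a stacked vector $\mathbf x=(x_1,\dots,x_n)$, define $\mathbf A=(\mathbf I-\mathbf W)\otimes\mathbf I_d$ and

$$\mathbf F(\mathbf x)=\sum_i f_i(x_i),\qquad \mathbf L_\alpha(\mathbf x)=\tfrac12\mathbf x^\top\mathbf A\mathbf x+\alpha\mathbf F(\mathbf x),\qquad \mathbf g=\nabla\mathbf L_\alpha(\mathbf x)=\mathbf A\mathbf x+\alpha\nabla\mathbf F(\mathbf x).$$

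A subscript $t$ on a function of $\mathbf x$ means evaluation at $\mathbf x_t$, and $\mathbb E_t$ is expectation given the history up to time $t$. By induction, $y_{i,t}=\sum_j[\mathbf W]_{ij}x_{j,t}$, so the stacked differential is $-\mathbf g_t$. The step $\mathbf s_t=\mathbf x_{t+1}-\mathbf x_t$ therefore satisfies

$$\mathbb E_t\mathbf s_t=-\mathbf g_t,\qquad \mathbb E_t\|\mathbf s_t\|^2\le(1+\eta^2)\|\mathbf g_t\|^2. \tag{1}$$

### B. Convergence Guarantees

**Assumption 1.** *Each $\nabla f_i$ is $L$-Lipschitz, $f$ has a minimizer $x_*$, and $\mathbf F_*=\inf\mathbf F>-\infty$.*

In place of the last condition, [1] assumes a strengthened form of coercivity: $\mathbf F$ grows at least linearly at infinity. This implies $\mathbf F_*>-\infty$.

Our conditions on the compressor and the step-size are those of [1]:

$$\eta^2<\frac{1+\lambda_n}{1-\lambda_n},\qquad 0<\alpha\le\bar\alpha:=\frac{\lambda_n(1+\eta^2)+1-\eta^2}{L(1+\eta^2)}. \tag{2}$$

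The definition of $\bar\alpha$ is equivalent to

$$(1+\eta^2)(a+\bar\alpha L)=2. \tag{3}$$

Write $\bar x=\frac1n\sum_i x_i$ and

$$G^2=\frac1n\|\nabla f(\bar x)\|^2,\qquad \Delta=f(0)-f(x_*),\qquad D^2=2L\big(f(0)-\mathbf F_*\big),\qquad r=\frac{\alpha L}{\gamma}.$$

**Theorem 1.** *Suppose that Assumption 1 and (2) hold, and let $\sigma=\min\{\gamma,2L\bar\alpha\}$. For every $T\ge1$,*

$$\sum_{t=0}^T\mathbb E\,G_t^2\le\frac{2\Delta}{\alpha}+\frac{40\,\alpha^2L^2D^2}{\sigma^2}\,T. \tag{4}$$

*If $\alpha L\le\sigma/4$, the last term can be replaced by $2r^2D^2(T+1)$.*

Note that the second bound does not involve $\eta$. Neither bound requires different nodes to compress independently.

The next statement is Theorem 3 of [1]. The definition of its left-hand side is misprinted there. We read it as $G_t^2$, which agrees with the leading coefficient $2n/\alpha$ given for $\|\nabla f(\bar x_t)\|^2$ in [2]. Section V rules out the two other natural readings.

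**Corollary 1.** *Suppose also that $\mathbf F$ grows at least linearly at infinity. There is a constant $B$, independent of $\alpha$ and $T$, such that $\mathbb E\|\mathbf x_t\|\le B$ and $\mathbb E\|\nabla\mathbf F(\mathbf x_t)\|\le L(B+\sqrt n\|x_*\|)$ for all $t$, and*

$$T\min_{0\le t\le T}\mathbb E\,G_t^2\le\sum_{t=0}^T\mathbb E\,G_t^2\le C_1\Delta+\frac{\alpha^2C_2}{(1-\beta)^2}\,T \tag{5}$$

*for all $T\ge1$. Here $C_2=[L(B+\sqrt n\|x_*\|)]^2$ and $C_1=2/\alpha$. In particular, (5) holds with the coefficient of [1],*

$$C_1=\frac2\alpha+\frac{2\eta^2\big(\frac{\alpha}{1-\beta^2}+\frac Ln\big)}{1+\lambda_n-\alpha L-(1-\lambda_n+\alpha L)\eta^2},$$

*whenever it is defined, since its denominator equals $(1+\eta^2)L(\bar\alpha-\alpha)\ge0$.*

Section IV shows that $B$ can be chosen from the local objectives alone when the nodes compress independently. Substituting a tuned step-size into (4) gives the rate stated in [1].

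**Corollary 2.** *In Theorem 1, suppose $\Delta>0$ and put $K=40L^2D^2/\sigma^2$. If $\alpha=(\Delta/(KT))^{1/3}\le\bar\alpha$, then $\min_{t\le T}\mathbb E\,G_t^2\le3K^{1/3}(\Delta/T)^{2/3}$.*

### C. Proofs

A function $\varphi$ with $L$-Lipschitz gradient satisfies

$$\varphi(\mathbf x+\mathbf s)\le\varphi(\mathbf x)+\langle\nabla\varphi(\mathbf x),\mathbf s\rangle+\tfrac L2\|\mathbf s\|^2,\qquad \|\nabla\varphi(\mathbf x)\|^2\le2L\big(\varphi(\mathbf x)-\inf\varphi\big). \tag{6}$$

The second inequality follows from the first with $\mathbf s=-\nabla\varphi(\mathbf x)/L$. By (1) and induction, each iterate has a finite second moment, so all expectations below are finite.

Let $\mathbf P$ be the orthogonal projection that replaces every block by $\bar x$, and let $\mathbf Q=\mathbf I-\mathbf P$. Then $\gamma\mathbf Q\preceq\mathbf A\preceq a\mathbf Q$ and $\mathbf{PA}=0$. Set

$$\mathbf u=\mathbf Q\mathbf x,\qquad v=L\|\mathbf u\|,\qquad H=\|\nabla\mathbf F(\mathbf x)\|.$$

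The function $\mathbf x\mapsto f(\bar x)=\mathbf F(\mathbf P\mathbf x)$ has the $L$-Lipschitz gradient $\mathbf h=\mathbf P\nabla\mathbf F(\mathbf P\mathbf x)$, and

$$\|\mathbf h\|=G,\qquad \|\mathbf h-\mathbf P\nabla\mathbf F(\mathbf x)\|\le v. \tag{7}$$

Our correction to the Lyapunov function is

$$R(\mathbf x)=c\,f(\bar x)+\frac{\alpha L}{2}\|\mathbf u\|^2,\qquad c=\frac{\gamma}{2L}.$$

**Lemma 1.** *Let $\Phi=\mathbf L_\alpha+\xi R$, where $0\le\xi\le1$ and $(1+\xi)\alpha\le\bar\alpha$. Then*

$$\mathbb E_t\Phi(\mathbf x_{t+1})\le\Phi(\mathbf x_t)-\xi c\alpha\big(\tfrac34G_t^2-r^2H_t^2\big). \tag{8}$$

*Proof.* Expand the two quadratic terms of $\Phi$, and apply (6) to $\mathbf F$ at $\mathbf x$ and at $\mathbf P\mathbf x$. This gives

$$\begin{aligned}
2\big[\Phi(\mathbf x+\mathbf s)-\Phi(\mathbf x)-\langle\nabla\Phi(\mathbf x),\mathbf s\rangle\big]
&\le a\|\mathbf Q\mathbf s\|^2+\alpha L\|\mathbf s\|^2+\xi\tfrac\gamma2\|\mathbf P\mathbf s\|^2+\xi\alpha L\|\mathbf Q\mathbf s\|^2\\
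&\le\big(a+(1+\xi)\alpha L\big)\|\mathbf s\|^2-\tfrac a2\|\mathbf P\mathbf s\|^2.
\end{aligned} \tag{9}$$

For $\mathbf s=\mathbf s_t$, the last line has conditional expectation at most $2\|\mathbf g_t\|^2$, by (1) and (3). Hence

$$\mathbb E_t\Phi(\mathbf x_{t+1})-\Phi(\mathbf x_t)\le-\langle\mathbf g_t+\xi\nabla R_t,\mathbf g_t\rangle+\|\mathbf g_t\|^2=-\xi\langle\nabla R_t,\mathbf g_t\rangle.$$

Since $\nabla R=c(\mathbf h+2rL\mathbf u)$ and $\mathbf g=\mathbf A\mathbf u+\alpha\nabla\mathbf F(\mathbf x)$, (7) yields

$$\begin{aligned}
\frac{\langle\nabla R,\mathbf g\rangle}{c\alpha}&\ge G^2-Gv+2v^2-2rvH\\
&=\tfrac34G^2-r^2H^2+\big(v-\tfrac12G\big)^2+(v-rH)^2.
\end{aligned}$$

Dropping the two squares proves (8). ∎

**Lemma 2.** *Under (2), $\mathbb E\,H_t^2\le D^2$ and $\mathbb E\,G_t^2\le(1+r)D^2$ for all $t$.*

*Proof.* Lemma 1 with $\xi=0$ gives $\mathbb E\,\mathbf L_\alpha(\mathbf x_t)\le\alpha f(0)$. By (6) and $\mathbf A\succeq\gamma\mathbf Q$,

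$$H^2+v^2/r\le2L\big(\mathbf L_\alpha(\mathbf x)/\alpha-\mathbf F_*\big).$$

Thus $\mathbb E[H_t^2+v_t^2/r]\le D^2$. By (7) and Cauchy–Schwarz, $G^2\le(H+v)^2\le(1+r)(H^2+v^2/r)$. ∎

*Proof of Theorem 1.* Put $\rho=\alpha L/\sigma\ge r$. If $\rho>1/4$, then $1+r\le20\rho^2$, and (4) follows from Lemma 2 and $T+1\le2T$.

Now let $\rho\le1/4$. Then $r\le1/4$, $\alpha L<1/2$ and $2\alpha\le\bar\alpha$, so Lemma 1 applies to $\Phi=\mathbf L_\alpha+R$. By (6),

$$f(\bar x)=\mathbf F(\mathbf x-\mathbf u)\le\mathbf F(\mathbf x)+H\|\mathbf u\|+\tfrac L2\|\mathbf u\|^2.$$

Consequently,

$$\Phi(\mathbf x)-(c+\alpha)f(\bar x)\ge\tfrac\gamma2\|\mathbf u\|^2-\alpha H\|\mathbf u\|\ge-\frac{\alpha^2H^2}{2\gamma}=-\frac{c\,r^2H^2}{L}. \tag{10}$$

Define

$$p_t=\frac{\mathbb E\,\Phi(\mathbf x_t)-(c+\alpha)f(x_*)}{c},\qquad w_t=\mathbb E\big[G_t^2-2r^2H_t^2\big].$$

Then $p_0=(1+2r)\Delta\le\frac32\Delta$, and

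$$\tfrac34\alpha w_t\le p_t-p_{t+1},\qquad w_t\le2Lp_t.$$

The first inequality follows from (8). The second follows from (10) and $G^2\le2L(f(\bar x)-f(x_*))$, which is an instance of (6).

We claim that $\sum_{t=0}^Tw_t\le2\Delta/\alpha$. This is clear if no term is positive. Otherwise, let $w_\tau$ be the last positive term. Since $\alpha L<1/2$, we have $\frac34\alpha w_\tau\le w_\tau/(2L)\le p_\tau$, and so

$$\tfrac34\alpha\sum_{t=0}^Tw_t\le\tfrac34\alpha\sum_{t=0}^{\tau}w_t\le(p_0-p_\tau)+p_\tau\le\tfrac32\Delta.$$

This proves the claim. Using $\mathbb E\,H_t^2\le D^2$, we obtain

$$\sum_{t=0}^T\mathbb E\,G_t^2\le\frac{2\Delta}\alpha+2r^2D^2(T+1),$$

which also implies (4). ∎

*Proof of Corollary 1.* Linear growth gives constants $M_1,M_2\ge0$ with $\|\mathbf x\|\le M_1(\mathbf F(\mathbf x)-\mathbf F_*)+M_2$ for all $\mathbf x$. Also, $\mathbb E\,\mathbf F(\mathbf x_t)\le\mathbb E\,\mathbf L_\alpha(\mathbf x_t)/\alpha\le f(0)$. By Lemma 2 and (4), all the claims hold with

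$$B=\max\Big\{M_1\big(f(0)-\mathbf F_*\big)+M_2,\ \ \frac DL,\ \ \frac{\sqrt{40}\,D(1-\beta)}{\sigma}\Big\}. \tag{11}$$

∎

The version [2] assumes $\|\nabla f_i\|\le D_0$ in place of growth. Theorem 1 then holds with $D^2=nD_0^2$, even if $\mathbf F_*=-\infty$. Indeed, both bounds of Lemma 2 are then immediate, and the rest of the proof does not use $\mathbf F_*$.

## IV. Extension: Constants Independent of the Network

The constant (11) depends on the network and the compressor through $(1-\beta)/\sigma$. Lemma 1 offers two ways to make the coefficient of $\alpha^2T/(1-\beta)^2$ depend on the local objectives only.

**Theorem 2.** *Suppose that Assumption 1 and (2) hold.*

*(a) If the nodes compress independently given the past, then (4) holds with $\sigma=(1-\beta)/(2n)$. The last entry of (11) can then be replaced by $13nD$, so that $B$ is independent of $\alpha$, $T$, $\mathbf W$ and $\eta$.*

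*(b) Without independence, let $\alpha<\bar\alpha$ and $\xi=\min\{1,(\bar\alpha-\alpha)/\alpha\}$. Then*

$$\sum_{t=0}^T\mathbb E\,G_t^2\le\frac43\left[\frac\Delta\alpha+\frac{D^2}{\xi\gamma}+\frac{\alpha^2L^2D^2}{\gamma^2}(T+1)\right].$$

*Proof.* (a) The proof of Theorem 1 needs only that $\sigma\le\gamma$ and that (8) holds with $\xi=1$ whenever $\alpha L\le\sigma/4$. The first condition is clear. To check the second, let $\alpha L\le(1-\beta)/(8n)$ and put $\omega=1+\eta^2$.

The noise $\boldsymbol\epsilon=\mathbf s_t+\mathbf g_t$ has independent centered blocks, so $\mathbb E_t\|\mathbf P\mathbf s_t\|^2\ge\mathbb E_t\|\boldsymbol\epsilon\|^2/n$. The conditional expectation of the last line of (9) is therefore at most

$$(a+2\alpha L)\|\mathbf g_t\|^2+\Big(a+2\alpha L-\frac a{2n}\Big)\mathbb E_t\|\boldsymbol\epsilon\|^2\le\Big[(a+2\alpha L)\omega-\frac{a\eta^2}{2n}\Big]\|\mathbf g_t\|^2.$$

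From $a\omega<2$ and $1-\beta\le1-\lambda_n^2=a(2-a)$, we get $2\alpha L\omega\le(2-a)/(2n)$. The bracket is thus at most $a\omega+(2-a\omega)/(2n)\le2$. The rest of the proof of Lemma 1 applies unchanged.

(b) Take expectations in (8) and sum over $0\le t\le T$. Use $\mathbb E\,H_t^2\le D^2$ and $\Phi(\mathbf 0)-\inf\Phi\le\alpha D^2/(2L)+\xi c\Delta$, and divide by $\frac34\xi c\alpha$. ∎

## V. Examples

These examples explain the formulation of Corollary 1. Both satisfy the assumptions of [1], with $d=1$, $\eta=0$ and $\mathbf W=\mathbf 1\mathbf 1^\top/n$. We require $B$ to be independent of $\alpha$ and $T$, as is needed to deduce the $T^{-2/3}$ rate.

**Example 1 (Normalization).** Let $n=3$ and $f_i(x)=(x-1)^2/2$. Then $\|\nabla f(\bar x_t)\|^2=9(1-\alpha)^{2t}$. For $T=\lceil\alpha^{-2}\rceil$ and $\alpha\to0$, the sum of these terms is asymptotic to $9/(2\alpha)$. The right side of (5) is $3/\alpha+O(1)$. Hence $G_t^2$ cannot be replaced by $\|\nabla f(\bar x_t)\|^2$.

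**Example 2 (Different local objectives).** Let $n=2$, $f_1(x)=\mu(x-2)^2/2$ and $f_2(x)=\mu(x+1)^2$, with $\mu>0$. Here $L=2\mu$, $x_*=0$ and $\Delta=0$, while $\nabla\mathbf F(\mathbf 0)=\mu(-2,2)$. This has three consequences.

1) We cannot replace $G_t^2$ by $\sum_i\|\nabla f_i(\bar x_t)\|^2$. That quantity equals $8\mu^2$ at $t=0$, whereas for $T=1$ the right side of (5) tends to zero with $\alpha$.

2) Theorem 1 of [1] bounds $\sum_t\mathbb E\|\mathbf g_t\|^2$ by a multiple of $\Delta$. This fails here, since $\mathbf g_0\ne0$. Its derivation in [2] uses $\mathbf F(\mathbf x)\ge f(x_*)$, which need not hold away from consensus. Inequality (10) takes the place of that step in our proof.

3) The constant $B$ cannot in general be the smallest one satisfying the two moment bounds of Corollary 1. For $\alpha=1/(4\mu)$, the iterates, that smallest constant and the right side of (5) do not depend on $\mu$. However, $\bar x_2=1/16$, so $G_2^2\to\infty$ as $\mu\to\infty$. An enlargement such as (11) is therefore necessary.

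## VI. Conclusion

We proved the convergence theorem for DC-DGD, under the hypotheses of [1] and with the normalization of Section III, from one descent inequality for $\mathbf L_\alpha+\xi R$. The choice $\xi=0$ bounds the local gradients, and the choice $\xi=1$ gives the rate.

Two limitations remain. First, the numerical constants have not been optimized. Second, for $\alpha$ close to $\bar\alpha$, each of our bounds has a cost: (4) depends on $\bar\alpha$, Theorem 2(a) has a factor $n^2$, and Theorem 2(b) has a pole at $\bar\alpha$, as does the coefficient in [1]. We do not know whether one bound can avoid all three.
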